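\documentclass{article}
\usepackage{amsmath,amssymb}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{rem}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\sgn}{\operatorname{sign}}

\title{Exact ensemble controllability for neural differential equations with one scalar control}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the neural differential equation $y'=Ly+W(t)\tanh(Ay+b)$ in $\R^d$, $d\ge2$. For every matrix $L$ we give a network of depth one with $d+1$ neurons in which everything is fixed except for one scalar gain. By the choice of this gain, any number of distinct initial states is steered exactly to any distinct target states in any prescribed time. For $L=0$ the width $d+1$ is the smallest possible. For almost every $L$ a single neuron suffices, and outside two hypersurfaces of parameters we determine exactly which neurons work.

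The proof rests on a closed loop of fast motions. It reduces the interpolation of $N$ data to a system of $N$ linear equations with an explicit solution.
\end{abstract}

\section{Introduction}

In \cite{MB}, it is asked whether the blocks of a deep network can be fixed \emph{`without looking at the data, and then achieve exact interpolation only by choosing which block, and with which scalar gain, to use at each layer'}. We show that for neural differential equations the gain alone is enough. The system is
\begin{equation}\label{ode}
y'(t)=L\,y(t)+W(t)\,\sigma(A\,y(t)+b),\qquad y(t)\in\R^d,
\end{equation}
where $L\in\R^{d\times d}$ is given and $\sigma=\tanh$ acts on each component. The inner parameters $A\in\R^{p\times d}$ and $b\in\R^p$ are constant, and $p$ is the width. The system is \emph{exactly ensemble controllable} if for every $N$ and every $T>0$, any $N$ distinct initial states can be steered to any $N$ distinct target states at the time $T$ by a common control.

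Our starting point is Theorem 3 of Gugat \cite{G}. There, exact ensemble controllability is shown for $d\ge3$ with a network of depth two that has $2N$ neurons in its second layer, together with an a priori bound. The network combines $N$ bumps that travel along desired trajectories, and their $dN$ coefficients are functions of time.

In \cite{RZ} and \cite{AHZ}, ReLU networks are controlled through inner and outer weights that both switch in time. In \cite{ALZ}, exact interpolation is obtained with width $2N$ and biases that are affine in time. In \cite{LLZ}, it is obtained with constant weights. In these two results the network is built from the data, and its width grows with $N$.

Vector fields that are fixed in advance are studied in \cite{CLT}, where five fields serve for all $N$; see also \cite{AS} and \cite{TG}. In \cite{GV} the number is reduced to two, and in \cite{MB} two random attention blocks are shown to suffice on a set of configurations of full measure. Each of these fields has its own control, so at least two inputs are used. For systems with drift, the closest result is the small-time exact control of finite ensembles in \cite{KPS}, which concerns mechanical systems with several control potentials. Ensembles whose members obey different equations are treated in \cite{ABS}. We know of no earlier result in which one input steers arbitrarily many copies of one system exactly in a prescribed time.

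Our main result has the following form (see Theorem \ref{main} in Section \ref{sec:exact}). For every $d\ge2$ and every $L$ there is a network of width $d+1$ for which (\ref{ode}) is exactly ensemble controllable with
\begin{equation}\label{gain}
W(t)=W_0+u(t)\,W_1,\qquad u(t)\in\R .
\end{equation}
Here $A$, $b$, $W_0$ and $W_1$ depend only on $L$, and $u$ can be taken to be a polynomial. With one more neuron and unrestricted outer weights we also obtain an a priori bound that is linear in the size of the data. Theorem \ref{single} shows that for almost every $L$ the width can be reduced to one, and it identifies the neurons that work.

The following example shows that the width $d+1$ cannot be lowered in general, even if all of $W(t)$ is controlled. Let $L=0$ and $p\le d$. If $Av=0$ for some $v\neq0$, then two states that differ by $v$ keep this difference forever. Otherwise $A$ is square and invertible, and the state $-A^{-1}b$ cannot be moved. The restriction $d\ge2$ is necessary as well, since flows on the line preserve order.

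The paper is organized as follows. Section \ref{sec:aux} contains auxiliary results on motions in short time and on the passage from approximate to exact steering. In Section \ref{sec:interp} we solve an interpolation problem with such motions. In Section \ref{sec:exact} we prove the controllability results. Section \ref{sec:exa} carries out the construction for two points in the plane.

\section{Auxiliary results on motions in short time}\label{sec:aux}

With (\ref{gain}), equation (\ref{ode}) takes the form
\begin{equation}\label{sys}
y'=f(y)+u(t)\,g(y),
\end{equation}
where $f$ and $g$ are real analytic and globally Lipschitz. Fix $N$. A \emph{configuration} is an element $Y=(y^1,\dots,y^N)$ of $X=(\R^d)^N$, and $X_*$ is the set of configurations of pairwise distinct points. Vector fields and flows act on configurations point by point. We write $e^{tV}$ for the flow of a field $V$, put $\phi_c=e^{cg}$, and use maximum norms on $\R^d$ and $X$.

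Let $E_T(Y,u)$ be the configuration reached from $Y$ at the time $T$. The map $E_T$ is continuously differentiable on $X\times L^2(0,T)$, and
\begin{equation}\label{diff}
D_uE_T(Y,u)\,v=\int_0^T\Phi(T,t)\,g(Y(t))\,v(t)\,dt,
\end{equation}
where $\Phi$ is the fundamental matrix of the linearized equation. We call $u$ \emph{regular} if (\ref{diff}) is onto $X$. The \emph{reversed system} has $-f$ in place of $f$. It steers $Z$ to $Y$ if and only if (\ref{sys}) steers $Y$ to $Z$ in the same time.

We write $Y\leadsto Z$ if for every $\varepsilon>0$ there are $\theta\in[0,\varepsilon)$ and $u$ with $\|E_\theta(Y,u)-Z\|<\varepsilon$.

\begin{lem}\label{rel}
We have $Y\leadsto\phi_c(Y)$ for all $c\in\R$.

Assume that $Y\leadsto Y_n$, that $Y_n$ can be steered to $Y_n'$ in a time $\theta_n\to0$, and that $Y_n'\leadsto Z_n$ with $Z_n\to Z$. Then $Y\leadsto Z$. In particular, $\leadsto$ is transitive and the set $\{Z:Y\leadsto Z\}$ is closed.
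\end{lem}
\textbf{Proof:} For the first assertion, take $u=c/\theta$ on $[0,\theta]$ and let $\theta\to0$. For the second, fix a large $n$ and a control that leads from $Y_n$ close to $Z$ in a short time. By continuous dependence it does the same for a neighborhood of $Y_n$, and this neighborhood is reached from $Y$ in a short time. \hfill$\Box$

\medskip
Following \cite{SJ}, let $\mathcal I(Y)\subset X$ be the span of the values at $Y$ of $g$ and of all iterated Lie brackets of $f$ and $g$. Let $\mathcal M$ be the set of analytic vector fields $V$ on $X$ such that $V(Y)\in\mathcal I(Y)$ for all $Y$ in some nonempty open set.

\begin{lem}\label{module}
The set $\mathcal M$ is a Lie algebra that contains $g$, and $[f,\mathcal M]\subset\mathcal M$. If $V$ is an analytic field and $\alpha\not\equiv0$ is an analytic function, then $\alpha V\in\mathcal M$ if and only if $V\in\mathcal M$. If $dN$ elements of $\mathcal M$ are linearly independent at one point, then $\mathcal I(Y)=X$ for some $Y$.
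\end{lem}
\textbf{Proof:} Let $m$ be the maximal dimension of $\mathcal I(Y)$. Among $g$ and the brackets, choose fields $B_1,\dots,B_m$ that are independent on a nonempty open set $X_0$. For $V\in\mathcal M$, the analytic map $B_1\wedge\dots\wedge B_m\wedge V$ vanishes on an open set, hence everywhere. So on $X_0$ every element of $\mathcal M$ is a combination of the $B_i$ with smooth coefficients. This gives the assertions on sums and brackets. The assertion on $\alpha V$ holds because $\{\alpha\ne0\}$ is open and dense. Finally, analytic fields that are independent at one point are independent on a dense set, which meets $X_0$. \hfill$\Box$

\medskip
Put $f_c=(D\phi_c)^{-1}\,f\circ\phi_c$. A smooth field $V$ on an open set $O\subset\R^d$ is called a \emph{limit field} if there are $c_n,u_n\in\R$ and positive numbers $\theta_n\to0$ such that
\[\theta_n\,(f_{c_n}+u_n\,g)\to V\quad\text{locally uniformly on }O.\]
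Enlarging a system by such limits is the saturation method of Jurdjevic and Kupka \cite{JK}. For its use in small time, see \cite{KPS} and \cite{BP}.

\begin{lem}\label{limit}
Let $V$ be a limit field on $O$ and $Y\in O^N$. Then $V(Y)\in\mathcal I(Y)$. If $t\ge0$ and the integral curves of $V$ from the points of $Y$ exist in $O$ up to the time $t$, then $Y\leadsto e^{tV}(Y)$.
\end{lem}
\textbf{Proof:} The map $c\mapsto f_c(Y)$ is analytic, and its derivatives at $c=0$ are the brackets $\operatorname{ad}_g^kf(Y)$. Hence $f_c(Y)-f(Y)\in\mathcal I(Y)$ for all $c$. Since $\theta_nf(Y)\to0$, we obtain $V(Y)\in\mathcal I(Y)$.

The map $\phi_{-c_n}\circ e^{t\theta_n(f+u_ng)}\circ\phi_{c_n}$ is the time-$t$ flow of $\theta_n(f_{c_n}+u_ng)$. By Gronwall's inequality its value at $Y$ tends to $e^{tV}(Y)$, and Lemma \ref{rel} applies. \hfill$\Box$

\subsection{An exactness result}

Let $s$ be a nonconstant affine function on $\R^d$, and consider on $X$ the functions
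\begin{equation}\label{psi}
s(y^i)-s(y^j)\quad(i<j),\qquad s(y^i)+s(y^j)\quad(i\le j).
\end{equation}
Let $\mathcal G$ be the set where none of them vanishes, that is, where the numbers $|s(y^j)|$ are positive and pairwise different. A line through a point of $\mathcal G$ lies in $\mathcal G$ with finitely many exceptions.

\begin{thm}\label{exact}
Assume that the following holds for (\ref{sys}) and for the reversed system.
\begin{enumerate}
\item[(A1)] $\mathcal I(Y)=X$ for some $Y$.
\item[(A2)] $Y\leadsto Z$ for all $Y\in\mathcal G$ and $Z\in X$.
\item[(A3)] If $Y\in X_*$, none of the functions (\ref{psi}) vanishes identically along all trajectories from $Y$ with piecewise constant controls.
\end{enumerate}
Let $T>0$, a dense subspace $\mathcal D$ of $L^2(0,T)$ and a compact set $\mathcal K\subset X_*$ be given. Then some bounded subset of a finite-dimensional subspace of $\mathcal D$ contains, for all $Y_0,Y_T\in\mathcal K$, a control $u$ with $E_T(Y_0,u)=Y_T$.
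\end{thm}
\begin{rem}
Deducing exact from approximate controllability is classical, and it is done for ensembles in \cite{KPS}. We use Krener's theorem in the following form; see \cite{K} or the proof of Theorem 8.1 in \cite{ASa}. If the Lie algebra generated by smooth fields $V_1,V_2$ on $\R^m$ has rank $m$ at a point $Q$, then for suitable indices the map $(t_1,\dots,t_m)\mapsto e^{t_mV_{i_m}}\circ\dots\circ e^{t_1V_{i_1}}(Q)$ has rank $m$ at some point whose coordinates are positive and as small as we like.
\end{rem}
\textbf{Proof:} \emph{1.} Let $Y\in X_*$ and $\tau>0$. We show that the set reachable from $Y$ at the time $\tau$ is dense.

For each function (\ref{psi}), (A3) provides a finite sequence of control values which, with suitable durations, makes it nonzero. Concatenate these sequences. At the endpoint, each function (\ref{psi}) is analytic in the durations. It is not identically zero, since we may set the durations of the other sequences to zero. Hence some $Y'\in\mathcal G$ is reached at a time $\tau'<\tau$. For any $Z$ we have $Y'\leadsto e^{-(\tau-\tau')f}(Z)$ by (A2). Using $u=0$ for the remaining time, we end close to $Z$.

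\emph{2.} Take $Y$ as in (A1). The fields $(f\pm g,1)$ on $X\times\R$ satisfy the hypothesis of Krener's theorem at $(Y,0)$. So there is a piecewise constant control on an interval $[0,\theta]$ with $\theta<T$ such that the endpoint has rank $dN$ as a function of the switching times, with $\theta$ fixed. The derivative with respect to a switching time $t$ is a multiple of $\Phi(\theta,t)g(Y(t))$, which lies in the range of (\ref{diff}). Thus the control is regular. By the implicit function theorem there are nonempty open sets $U$ and $U'$ such that every point of $U$ is steered to every point of $U'$ in the time $\theta$ by a regular control.

\emph{3.} Let $Y_0,Y_T\in X_*$ and $\tau=(T-\theta)/2$. By part 1, $Y_0$ can be steered into $U$ in the time $\tau$. By part 1 for the reversed system, some point of $U'$ can be steered to $Y_T$ in the time $\tau$. Joining the pieces gives a control $u_*$ from $Y_0$ to $Y_T$. It is regular because the flow over the last piece is a diffeomorphism.

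\emph{4.} Choose $v_1,\dots,v_{dN}\in\mathcal D$ that $D_uE_T(Y_0,u_*)$ maps to a basis of $X$. By the implicit function theorem, the equation $E_T(Y,u+\sum_i\alpha_iv_i)=Z$ has a solution with $|\alpha_i|\le1$ for all $(Y,Z,u)$ near $(Y_0,Y_T,u_*)$. Fix $u\in\mathcal D$ close to $u_*$. This proves the assertion on a neighborhood of $(Y_0,Y_T)$, and finitely many such neighborhoods cover $\mathcal K\times\mathcal K$. \hfill$\Box$

\section{Neural interpolation with one control}\label{sec:interp}

The task of this section is to give two coordinates of each of the $N$ points prescribed values. We have two motions at our disposal. Both act on all points at once, and both are available only forward in time.

\begin{thm}\label{interp}
Let $(q,\zeta,\xi)\in\R\times\R\times\R^{d-2}$ be global analytic coordinates on $\R^d$ with $q=\sinh s$. Let $h(\zeta)=\zeta$ or $h(\zeta)=\sgn\zeta$. Assume that
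\begin{equation}\label{KS}
K=-\sgn(q)\,\partial_\zeta\ \text{ on }\{q\ne0\},\qquad S=h(\zeta)\,\partial_q\ \text{ on }\{\zeta\ne0\}
\end{equation}
are limit fields. Then $Y\leadsto Z$ whenever $Y\in\mathcal G$ and $Z$ has the same coordinates $\xi^1,\dots,\xi^N$ as $Y$. Moreover, all fields $\partial_{q^j}$ and $\partial_{\zeta^j}$ belong to $\mathcal M$.
\end{thm}
\textbf{Proof:} By Lemma \ref{limit}, for $t\ge0$ the relation $\leadsto$ allows the motions
\[
K_t:\ \zeta^j\mapsto\zeta^j-t\sgn q^j\quad(\text{if all }q^j\ne0),\qquad
S_t:\ q^j\mapsto q^j+t\,h(\zeta^j)\quad(\text{if all }\zeta^j\ne0).
\]
Start from a configuration with all $q^j\neq0$, put $\epsilon_j=\sgn q^j$ and fix $D'>\max_j|q^j|$. For a large parameter $C$ write $S[D]=S_{D/h(C)}$. At a configuration with $\zeta^j=\pm C\epsilon_j+O(1)$, the motion $S[D]$ adds $\pm D\epsilon_j+O(1/C)$ to $q^j$.

\emph{1.} Let $t\in\R$. Apply in this order
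\[K_C,\quad S[D'],\quad K_{2C},\quad S[D'],\quad K_{C+t}.\]
Up to errors $O(1/C)$, the $j$-th point passes through
\begin{gather*}
(q^j,\ \zeta^j-C\epsilon_j),\qquad(q^j-D'\epsilon_j,\ \zeta^j-C\epsilon_j),\qquad(q^j-D'\epsilon_j,\ \zeta^j+C\epsilon_j),\\
(q^j,\ \zeta^j+C\epsilon_j),\qquad(q^j,\ \zeta^j-t\epsilon_j).
\end{gather*}
Letting $C\to\infty$, we see from Lemma \ref{rel} that $K_t$ is allowed for negative $t$ as well.

\emph{2.} Let $D\in[0,D')$ differ from all $|q^j|$, and let $t\in\R$. We interrupt the loop and apply
\begin{equation}\label{loop}
K_C,\quad S[D],\quad K_t,\quad S[D'-D],\quad K_{2C},\quad S[D'],\quad K_C .
\end{equation}
For large $C$, when $K_t$ acts, the first coordinate of the $j$-th point has the sign $\epsilon_j\sgn(|q^j|-D)$. As $C\to\infty$ we obtain the motion
\begin{equation}\label{step}
\zeta^j\mapsto\zeta^j-t\,\epsilon_j\sgn(|q^j|-D),
\end{equation}
which leaves all other coordinates unchanged.

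Now let $Y\in\mathcal G$. Number the points and choose thresholds such that
\[0=D_1<|q^1|<D_2<|q^2|<\dots<D_N<|q^N|.\]
To add prescribed numbers $-\epsilon_jr_j$ to the $\zeta^j$, we apply (\ref{step}) for $k=1,\dots,N$ with $D=D_k$ and $t=t_k$. The $t_k$ have to solve
\[\sum_{k=1}^NP_{jk}\,t_k=r_j,\qquad P_{jk}=\sgn(|q^j|-D_k)=\begin{cases}1,&k\le j,\\-1,&k>j.\end{cases}\]
The solution is $t_1=(r_1+r_N)/2$ and $t_k=(r_k-r_{k-1})/2$ for $k\ge2$. So on $\mathcal G$ we can give the $\zeta^j$ arbitrary values.

\emph{3.} Let $\eta\in\{-1,1\}^N$ and $t\in\R$. Setting $\zeta^j=\pm\eta_j$ and applying $S_{|t|}$, we add $t\eta$ to $(q^1,\dots,q^N)$. Since $\sinh$ is odd and increasing, $\mathcal G$ is also the set where the $|q^j|$ are positive and pairwise different. So the result lies in $\mathcal G$ for all but finitely many $t$, and the procedure can be repeated. The vectors $\eta$ span $\R^N$. Hence we reach configurations in $\mathcal G$ whose vectors $(q^1,\dots,q^N)$ are dense in $\R^N$. Part 2 and Lemma \ref{rel} now give $Y\leadsto Z$.

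\emph{4.} For any signs $\epsilon_j$, the analytic field $-\sum_j\epsilon_j\partial_{\zeta^j}$ coincides with $K$ on the open set where $\sgn q^j=\epsilon_j$ for all $j$. By Lemma \ref{limit} it belongs to $\mathcal M$. Taking differences gives $\partial_{\zeta^j}\in\mathcal M$. If $h=\sgn$, the same argument with $S$ gives $\partial_{q^j}\in\mathcal M$. If $h(\zeta)=\zeta$, then $S\in\mathcal M$ and $\partial_{q^j}=[\partial_{\zeta^j},S]\in\mathcal M$. \hfill$\Box$

\section{Exact ensemble control}\label{sec:exact}

We first describe the network. After an orthogonal change of coordinates we may assume that
\begin{equation}\label{schur}
L_{1k}=0\quad(k\ge3),\qquad L_{12}\ge0\ge L_{21}.
\end{equation}
Indeed, in the lower triangular real Schur form, either the first diagonal block has size one and $L_{12}=0$, or it has nonreal eigenvalues and $L_{12}L_{21}<0$. If necessary, we then replace $y_2$ by $-y_2$. Put $\kappa=1+\max_{k,l}|L_{kl}|$ and consider
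\begin{equation}\label{net}
\begin{aligned}
y_1'&=(Ly)_1+\tanh y_2+u\tanh y_1,\\
y_2'&=(Ly)_2-\tanh(y_1+1)+\kappa\sum_{l\ge3}\tanh y_l-\frac u2\tanh y_2,\\
y_k'&=(Ly)_k+\kappa\tanh y_1-\frac uk\tanh y_k\qquad(3\le k\le d).
\end{aligned}
\end{equation}
This has the form (\ref{ode}), (\ref{gain}) with the $d+1$ neurons $\tanh y_1,\dots,\tanh y_d$ and $\tanh(y_1+1)$. The form is preserved when we return to the original coordinates. We can now state the main result.

\begin{thm}\label{main}
Let $d\ge2$, $L\in\R^{d\times d}$, $N\ge1$ and $T,R,\Delta>0$. Let $Y_0$ and $Y_T$ be configurations of norm at most $R$, in each of which the points have mutual distances at least $\Delta$.
\begin{enumerate}
\item There is a polynomial $u$ for which the system (\ref{net}) steers $Y_0$ exactly to $Y_T$ at the time $T$. Its degree and its coefficients are bounded by a constant that depends only on $L$, $N$, $T$, $R$ and $\Delta$.
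\item Append the constant neuron $\tanh 1$ to the network and let all outer weights vary. Then $Y_0$ is steered to $Y_T$ at the time $T$ by a control $W\in C^\infty([0,T])$ that satisfies the a priori bound
\begin{equation}\label{apriori}
\max_{t\in[0,T]}\|W(t)\|\le C_N\,(1+R),
\end{equation}
where $C_N$ depends only on $L$, $N$, $T$ and $\Delta$.
\end{enumerate}
\end{thm}
\begin{rem}
The bound in \cite{G} is linear in the $C^1$-norms of trajectories that join the data. These norms dominate those of the endpoints, so (\ref{apriori}) implies a bound of that form. The order $R$ is optimal, because $\sigma$ is bounded and hence $\|y(T)-e^{TL}y(0)\|\le C\max_t\|W(t)\|$.

The construction in \cite{G} also follows prescribed trajectories exactly. We make no such claim. For $p<N$ it would be false, since the $dp$ outer weights cannot produce $dN$ arbitrary velocities.
\end{rem}
\textbf{Proof:} \emph{1.} We verify (A1)--(A3) with $s(y)=y_1$. The assertion then follows from Theorem \ref{exact}, with $\mathcal D$ the space of polynomials.

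\emph{The limit fields.} Put $q_k=\sinh y_k$, $\mu_1=1$ and $\mu_k=-1/k$ for $k\ge2$. The flow $\phi_c$ multiplies $q_k$ by $e^{\mu_kc}$. Let $f^{(k)}$ be the right-hand side of the $k$-th equation in (\ref{net}) for $u=0$, and write $y(c)=\phi_c(y)$. Then
\begin{equation}\label{fc}
f_c=\sum_{k=1}^d\sqrt{e^{-2\mu_kc}+q_k^2}\ f^{(k)}(y(c))\ \partial_{q_k},\qquad f^{(k)}(y(c))=O(1+|c|).
\end{equation}
All estimates below are locally uniform.

Let $q_1\ne0$ and $c\to+\infty$. Then $y_1(c)=c\sgn q_1+O(1)$ and $y_k(c)\to0$ for $k\ge2$. By (\ref{schur}),
\[f^{(2)}(y(c))=-\sgn(q_1)\,(1+|L_{21}|\,c)\,(1+o(1)).\]
The square roots in (\ref{fc}) are bounded for $k=1$ and asymptotic to $e^{c/k}$ for $k\ge2$. Therefore
\[\frac{e^{-c/2}}{1+|L_{21}|\,c}\,f_c\to-\sgn(q_1)\,\partial_{q_2}.\]
Now let $q_2\ne0$ and $c\to-\infty$. Then $y_1(c)\to0$ and $y_2(c)=\frac12|c|\sgn q_2+O(1)$. By (\ref{schur}), $f^{(1)}=L_{11}y_1+L_{12}y_2+\tanh y_2$ with $L_{12}\ge0$. The square root is asymptotic to $e^{|c|}$ for $k=1$ and bounded otherwise. Therefore
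\[\frac{e^{-|c|}}{1+L_{12}|c|/2}\,f_c\to\sgn(q_2)\,\partial_{q_1}.\]
So Theorem \ref{interp} applies with $(q,\zeta)=(q_1,q_2)$ and $h=\sgn$. For the reversed system both limits change sign, and it applies with $\zeta=-q_2$. The rest of the argument is the same for both systems.

\emph{Proof of (A1).} By Theorem \ref{interp} and Lemma \ref{module}, $\mathcal M$ contains $\partial_{y_1^j}$, $\partial_{y_2^j}$ and
\[[\partial_{y^j_1},[\partial_{y^j_1},f]]=-\tanh''(y_1^j+1)\,\partial_{y_2^j}+\kappa\tanh''(y_1^j)\,V^j,\qquad V^j=\sum_{k\ge3}\partial_{y_k^j}.\]
If $d\ge3$, it therefore contains $V^j$ and all $\operatorname{ad}_g^nV^j$. At $Y=0$ we have $g=0$, and thus $\operatorname{ad}_g^nV^j=\sum_{k\ge3}k^{-n}\partial_{y_k^j}$. By the Vandermonde determinant, the fields we have found span $X$ at this point. Lemma \ref{module} gives (A1).

\emph{Proof of (A2).} Let $(H_k)$ be the statement that $Y\leadsto Z$ whenever $Y\in\mathcal G$ and $y_l^j=z_l^j$ for all $j$ and all $l>k$. Theorem \ref{interp} gives $(H_2)$, and (A2) is $(H_d)$.

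Let $k\ge3$ and assume $(H_{k-1})$. Take $Y$ and $Z$ as in $(H_k)$, a number $t>0$, and numbers $\eta_j$ whose absolute values are positive and pairwise different. Note that $\phi_c$ preserves $\mathcal G$. For large $c$ we perform four steps.
\begin{itemize}
\item Apply $\phi_c$. The coordinates with index $l\ge k$ tend to zero as $c\to\infty$.
\item Using $(H_{k-1})$, set the first $k-1$ coordinates of the $j$-th point to $(\eta_j,0,\dots,0)$.
\item Use $u=0$ for the time $\theta=te^{-c/k}$. The configuration stays in $\mathcal G$, and for $l\ge k$ the coordinate $q_l^j$ changes by $\theta\,(f^{(l)}(\eta_je_1)+o(1))$.
\item Apply $\phi_{-c}$ and, using $(H_{k-1})$, set the first $k-1$ coordinates to those of $Z$.
\end{itemize}
In total, for $l>k$ the coordinate $q_l^j$ has changed by $O(e^{c/l-c/k})=o(1)$. The coordinate $q_k^j$ has changed by $t\chi(\eta_j)+o(1)$, where $\chi(\eta)=L_{k1}\eta+\kappa\tanh\eta$. Since $\chi(0)=0$ and $\chi'(0)>0$, the vectors $(t\chi(\eta_j))_{j}$ are dense in $\R^N$. Lemma \ref{rel} yields $(H_k)$.

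\emph{Proof of (A3).} Suppose that (A3) fails at $Y\in X_*$. Put $y=y^i$ and $\tilde y=\pm y^j$, with $i\ne j$ in the case of the plus sign, such that $y_1\equiv\tilde y_1$ along all trajectories in question. The function $\tilde y$ solves (\ref{net}) with $\tanh(\tilde y_1\pm1)$ in place of $\tanh(\tilde y_1+1)$. Since $L_{12}y_2+\tanh y_2$ is strictly increasing in $y_2$, the first equation gives $y_2\equiv\tilde y_2$. The second then gives
\begin{equation}\label{obs}
\sum_{l\ge3}\bigl(\chi_l(y_l)-\chi_l(\tilde y_l)\bigr)=\tanh(y_1+1)-\tanh(y_1\pm1),
\end{equation}
where $\chi_l(\eta)=L_{2l}\eta+\kappa\tanh\eta$. The configuration $\phi_c(Y)$ is a limit of endpoints of constant controls, so (\ref{obs}) holds there for every $c$.

Let $c\to+\infty$. The right-hand side is either constant in $c$ or $O(e^{-2c})$. Suppose that initially $y_l\ne\tilde y_l$ for some $l\ge3$, and take the largest such $l$. Then the left-hand side is asymptotic to $(L_{2l}+\kappa)(q_l-\tilde q_l)\,e^{-c/l}$ with a nonzero coefficient, which is impossible. Hence $y=\tilde y$ initially. For the plus sign this contradicts $Y\in X_*$. For the minus sign it contradicts (\ref{obs}), whose right-hand side is positive.

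\medskip
\emph{2.} We may now add terms $(\alpha(t)+\beta(t)\tanh y_k)\,e_k$ to the right-hand side of (\ref{net}). We use them, with $u=0$, to bring $Y_0$ into a compact subset of $X_*$ that does not depend on $R$.

Let $\ell$ bound both $\|f(0)\|$ and the Lipschitz constant of $f$. Let $r$ be the sum of the $d$ edge lengths of the smallest axis-parallel box that contains $0$ and the points of the current configuration. Initially $r\le2dR$. Put $\rho=r/(8dN)$ and $M=C_1(1+R)$, where $C_1$ is large in terms of $d$, $\ell$, $N$ and $T$. As long as $\rho\ge1$, we repeat the following step.

For some $k$, the numbers $0,y_k^1,\dots,y_k^N$ leave a gap of length at least $8\rho$ between two of them. Let $m$ be its midpoint. The step lasts for the time $\theta=r/M\le2d/C_1$. In its first half we use a smooth bump $\alpha$ with integral $-m$, and in its second half a smooth bump $\beta\le0$ with integral $-2\rho$. Both can be chosen bounded by $4M$.

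These controls displace each point by at most $2r$. For large $C_1$ the points therefore stay in $\{\|y\|\le4r\}$, and $f$ displaces them by at most $5\ell r\theta\le\rho/(4d)$. In the second half we thus have $|y_k^j|\ge\rho\ge1$. As $\tanh1>1/2$, the control $\beta$ moves each $y_k^j$ towards zero by an amount between $\rho$ and $2\rho$. So the controls shorten the $k$-th edge by at least $2\rho$, while $f$ adds at most $\rho/2$ to $r$. Hence the step multiplies $r$ by a factor of at most $1-1/(8dN)$.

Two points on different sides of the gap end at a distance of at least $2$. For two points on the same side, Gronwall's inequality shows that their distance is multiplied by at least
\[\exp\bigl(-\ell\theta-2\rho/\cosh^2\rho\bigr)\ge\exp(-\ell\theta-2/\rho).\]
Because $r$ decreases geometrically, the process stops. Summing over all steps gives $\sum\theta\le16d^2N/C_1\le T/3$ and $\sum1/\rho\le8dN$. At the end we have $r<8dN$, and the mutual distances are at least $\min\{\Delta,2\}\,e^{-\ell T-16dN}$. We let the points follow $f$ until the time $T/3$. The configuration then lies in a compact subset of $X_*$ that depends only on $L$, $N$, $T$ and $\Delta$.

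We treat $Y_T$ in the same way with the reversed system. On $[T/3,2T/3]$ we join the two configurations by Theorem \ref{exact} with $\mathcal D=C_c^\infty(T/3,2T/3)$. The resulting $W$ is smooth and satisfies (\ref{apriori}). \hfill$\Box$

\subsection{A single neuron}

For most $L$, the linear part can take over the role of all neurons but one. For $a,w\in\R^d$ and $b\in\R$ consider
\begin{equation}\label{one}
y'=Ly+u(t)\,w\tanh(a\cdot y+b),
\end{equation}
and put $\delta=(a\cdot Lw)^2-(a\cdot w)(a\cdot L^2w)$.

\begin{thm}\label{single}
Let $d\ge2$, $a\cdot w\ne0$ and $\delta\ne0$. Then (\ref{one}) is exactly ensemble controllable if and only if the following four conditions hold.
\begin{enumerate}
\item[(K1)] The vectors $w,Lw,\dots,L^{d-1}w$ span $\R^d$.
\item[(K2)] The vectors $a,L^\top a,\dots,(L^\top)^{d-1}a$ span $\R^d$.
\item[(K3)] $L$ is invertible and $b\ne0$.
\item[(K4)] $\delta>0$.
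\end{enumerate}
In this case, assertion 1 of Theorem \ref{main} holds for (\ref{one}), with a constant that also depends on $a$, $b$ and $w$.
\end{thm}
\begin{rem}
Let $L$ be invertible with distinct eigenvalues, as almost every matrix is. Then (K2) holds for almost every $a$. For such an $a$ there is $w\perp a$ with $a\cdot Lw\ne0$. So $\delta>0$ on a nonempty open set of vectors $w$, and almost all of them satisfy (K1) and $a\cdot w\ne0$. Thus for almost every $L$ a nonempty open set of single neurons works.
\end{rem}
\textbf{Proof:} By rescaling $w$ we may assume $a\cdot w=1$. Put $s=a\cdot y+b$ and $x=y-sw$, so that $x$ lies in the hyperplane $H=\{s=0\}$. Define
\[\gamma=a\cdot Lw,\qquad v=Lw-\gamma w,\qquad B=L-wa^\top L,\qquad\zeta=a\cdot Lx.\]
Then $a\cdot v=0$ and $a\cdot Lv=-\delta$, and (\ref{one}) becomes
\begin{equation}\label{normal}
s'=\gamma s+\zeta+u\tanh s,\qquad x'=Bx+s\,v .
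\end{equation}

\emph{Necessity.} The vector $y(T)-e^{TL}y(0)$ always lies in the span of the $L^kw$, which gives (K1). If (K2) fails, there is $z\ne0$ with $a\cdot e^{tL}z\equiv0$. Two states that initially differ by $z$ then differ by $e^{tL}z$ for every control. If (K2) holds and (K3) fails, there is a point $y$ with $Ly=0$ and $a\cdot y+b=0$, and this point cannot be moved.

Finally let $\delta<0$. Choose an initial state with $s(0)>0$ and $\zeta(0)>0$. We have
\[\zeta(t)=a\cdot Le^{tB}x(0)+\int_0^t\bigl(a\cdot Le^{(t-\tau)B}v\bigr)\,s(\tau)\,d\tau .\]
The first term and the kernel are positive for $t\le T_0$, where $T_0>0$ does not depend on $u$. So on $[0,T_0]$ we have $\zeta>0$ as long as $s$ has not vanished. But $s'=\alpha(t)s+\zeta$ with an integrable function $\alpha$, so $s$ cannot have a first zero in $[0,T_0]$. Targets with $s<0$ are therefore not reachable at the time $T_0$.

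\emph{Sufficiency.} The conditions are invariant under $L\mapsto-L$, so it suffices to check (A1)--(A3) for (\ref{one}) itself. With $q=\sinh s$ we have $g=q\,\partial_q$. Writing $s(c)=\operatorname{arsinh}(e^cq)$, we obtain from (\ref{normal})
\[f_c=\sqrt{e^{-2c}+q^2}\,\bigl(\gamma s(c)+\zeta\bigr)\,\partial_q+\bigl(Bx+s(c)\,v\bigr)\cdot\partial_x .\]
Hence, locally uniformly,
\[e^cf_c\to\zeta\,\partial_q\quad(c\to-\infty),\qquad
\frac{f_c-\gamma c\,g}{\delta c}\to\frac{\sgn q}{\delta}\,v\cdot\partial_x\quad(c\to+\infty,\ q\ne0).\]
Complete $\zeta$ to affine coordinates $(\zeta,\xi)$ on $H$ such that $\xi$ is constant along $v$. Then $v\cdot\partial_x=-\delta\,\partial_\zeta$. By (K4) the factor $1/(\delta c)$ is positive, so the two limits are the limit fields (\ref{KS}) with $h(\zeta)=\zeta$. Thus Theorem \ref{interp} applies.

Let $w^{[j]}\in X$ have $w$ in the $j$-th place and zeros elsewhere. As a vector field it equals $\cosh(s(y^j))\,\partial_{q^j}$, so it belongs to $\mathcal M$. Brackets with $f$ give $(L^kw)^{[j]}\in\mathcal M$, and (A1) follows from (K1).

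For (A2), let $\Xi$ be the set of all $\Theta\in X$ such that $Y\leadsto Y+t\Theta$ for all $Y\in\mathcal G$ and $t\in\R$. By Theorem \ref{interp} it contains every $w^{[j]}$. It is a linear space, because $Y+t\Theta\in\mathcal G$ for all but finitely many $t$ and Lemma \ref{rel} applies. We claim that it is invariant under $L$. Let $\Theta\in\Xi$, $Y\in\mathcal G$ and $t\in\R$. For small $\theta>0$ we have $e^{\theta L}Y\in\mathcal G$, so we can choose $\mu$ with $|\mu-t/\theta|\le1$ and $e^{\theta L}(Y+\mu\Theta)\in\mathcal G$. Add $\mu\Theta$, use $u=0$ for the time $\theta$, and subtract $\mu\Theta$. The result is
\[e^{\theta L}Y+\mu\,(e^{\theta L}-I)\,\Theta\ \to\ Y+t\,L\Theta\qquad(\theta\to0).\]
Thus $L\Theta\in\Xi$, and (K1) gives $\Xi=X$.

For (A3) we take $u=0$. If $a\cdot e^{tL}(y^i-y^j)\equiv0$, then $y^i=y^j$ by (K2). If $a\cdot e^{tL}(y^i+y^j)+2b\equiv0$, differentiation and (K2) give $L(y^i+y^j)=0$. Then $y^i+y^j=0$, since $L$ is invertible, and so $b=0$, contrary to (K3). Theorem \ref{exact} completes the proof. \hfill$\Box$

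\section{Example: Two points in the plane}\label{sec:exa}

For $d=2$ and $L=0$, the network (\ref{net}) reads
\[y_1'=\tanh y_2+u\tanh y_1,\qquad y_2'=-\tanh(y_1+1)-\tfrac u2\tanh y_2 .\]
We use the coordinates $(q,\zeta)=(\sinh y_1,\sinh y_2)$. Up to a small error, the motion $K_t$ is produced by a strong positive pulse of $u$, a short pause and the opposite pulse. For $S_t$ the negative pulse comes first.

Take the two points $(1,0)$ and $(3,0)$. The loop (\ref{loop}) with $C=2$, $D=2$, $D'=4$ and $t=1$ acts as follows.
\[
\begin{array}{c|ccccccc}
&K_2&S_2&K_1&S_2&K_4&S_4&K_2\\\hline
(1,0)&(1,-2)&(-1,-2)&(-1,-1)&(-3,-1)&(-3,3)&(1,3)&(1,1)\\
(3,0)&(3,-2)&(1,-2)&(1,-3)&(-1,-3)&(-1,1)&(3,1)&(3,-1)
\end{array}
\]
Both points recover their first coordinate, but they have moved in opposite directions. One further motion $K_1$ gives $(1,0)$ and $(3,-2)$. So the second point has been moved alone.

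To illustrate Theorem \ref{single}, consider
\[y_1'=y_2+u\tanh(y_1+1),\qquad y_2'=-\omega\,y_1,\qquad\omega\ne0.\]
Here $a=w=e_1$ and $b=1$, the conditions (K1)--(K3) hold, and $\delta=\omega$. For $\omega>0$, this oscillator with one neuron steers every finite ensemble of distinct points exactly in every time. For $\omega<0$, even a single point cannot be steered arbitrarily in a short time.

\section{Conclusion}

Exact ensemble controllability of neural differential equations requires neither a second layer, nor a width that grows with the ensemble, nor more than one control. For every linear part and every $d\ge2$, one fixed network with $d+1$ neurons and a scalar gain serves all ensembles and all time horizons. For almost every linear part, one neuron does.

Some questions are left open. Our constants come from a compactness argument, so their dependence on $N$ is not explicit. We also do not know whether the linear bound (\ref{apriori}) can be achieved with the scalar control alone. Theorem \ref{single} does not cover neurons with $a\cdot w=0$ or $\delta=0$. Finally, the proof uses that $\sigma$ is odd and saturates, so activations such as ReLU call for a different construction.

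\begin{thebibliography}{99}
\bibitem{ABS} A. Agrachev, Yu. Baryshnikov, A. Sarychev. Ensemble controllability by Lie algebraic methods. \emph{ESAIM Control Optim. Calc. Var.} 22, 2016.
\bibitem{ASa} A. Agrachev, Yu. Sachkov. \emph{Control Theory from the Geometric Viewpoint}. Springer, 2004.
\bibitem{AS} A. Agrachev, A. Sarychev. Control in the spaces of ensembles of points. \emph{SIAM J. Control Optim.} 58, 2020.
\bibitem{AHZ} A. \'Alvarez-L\'opez, A. Hadj Slimane, E. Zuazua. Interplay between depth and width for interpolation in neural ODEs. \emph{Neural Networks} 180, 106640, 2024.
\bibitem{ALZ} A. \'Alvarez-L\'opez, L. Liverani, E. Zuazua. Constructive interpolation and generalization rates for neural ODEs: a control perspective. arXiv:2606.00469, 2026.
\bibitem{BP} K. Beauchard, E. Pozzoli. Small-time controllability of affine systems and quadratic Lie brackets. arXiv:2611.02293, 2026.
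\bibitem{CLT} C. Cuchiero, M. Larsson, J. Teichmann. Deep neural networks, generic universal interpolation, and controlled ODEs. \emph{SIAM J. Math. Data Sci.} 2, 2020.
\bibitem{GV} E. Grong, S. Vega-Molino. Controllability on landmark manifolds for shapes and neural ODEs. arXiv:2403.08090, 2024.
\bibitem{G} M. Gugat. Exact ensemble controllability for neural differential equations via neural interpolation. arXiv:2607.21112, 2026.
\bibitem{JK} V. Jurdjevic, I. Kupka. Polynomial control systems. \emph{Math. Ann.} 272, 1985.
\bibitem{KPS} B. Kazandjian, E. Pozzoli, M. Sigalotti. Orbits and attainable Hamiltonian diffeomorphisms of mechanical Liouville equations. arXiv:2509.24960, 2025.
\bibitem{K} A. J. Krener. A generalization of Chow's theorem and the bang-bang theorem to nonlinear control problems. \emph{SIAM J. Control} 12, 1974.
\bibitem{LLZ} Q. Liu, Q. L\"u, E. Zuazua. Autonomous flows: exact finite interpolation and uniform approximation obstructions. arXiv:2609.14002, 2026.
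\bibitem{MB} S. Marcotte, J. Bruna. Universal interpolation for deep residual self-attention networks. arXiv:2610.01981, 2026.
\bibitem{RZ} D. Ruiz-Balet, E. Zuazua. Neural ODE control for classification, approximation, and transport. \emph{SIAM Review} 65, 2023.
\bibitem{SJ} H. J. Sussmann, V. Jurdjevic. Controllability of nonlinear systems. \emph{J. Differential Equations} 12, 1972.
\bibitem{TG} P. Tabuada, B. Gharesifard. Universal approximation power of deep residual neural networks through the lens of control. \emph{IEEE Trans. Automat. Control} 68, 2023.
\end{thebibliography}

\end{document}
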